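# LOAN: Negative E-values and the Exact Price of Nonparametric FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean can be tested with finite-sample validity only if the tails of the data are bounded in advance, and standard multiple testing procedures pay for this bound once per hypothesis. We show that False Discovery Rate (FDR) control needs to pay for it only once in total, and we determine the price. Consider $m$ experiments with $n$ observations each, of which about $s$ have mean $\mu>0$ and variance $\sigma^2$. Null observations are only assumed to have nonpositive conditional mean and conditional second moment at most $B^2$. For Gaussian data and a loose bound $B$, procedures built on one $p$-value per experiment need $n\gtrsim (B/\mu)^2\log(m/s)$. We prove that the sharp sample size for offline FDR control at level $\alpha\le1/\mathrm e$ is
$$n^*=\frac{2\sigma^2\log(m/s)}{\mu^2}+\frac{B^2}{\mathrm e\,\alpha\, s\,\mu^2}.$$
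Online, the scale of the second term grows by a factor $\log s$. In both settings we find the exact limit of the optimal power, also under other moment bounds and range bounds. Our procedure, **L**everaged **O**nline **A**ccounting with **N**egative e-values (LOAN), extends the overshoot refund of Kuang, Gang and Xia to $e$-values that may fall below zero.

## 1 Introduction

Many streams of hypotheses concern means. A platform asks whether a change increases revenue per user, and a forecaster asks whether a new model lowers expected loss. Such data are often skewed, heavy-tailed and collected adaptively. The analyst would like to control the FDR (Benjamini & Hochberg, 1995) without trusting a parametric model or a normal approximation.

Online FDR control began with the alpha-investing of Foster & Stine (2008). It was developed through LOND and LORD (Javanmard & Montanari, 2018), SAFFRON (Ramdas et al., 2018) and SupLORD (Xu & Ramdas, 2022). Versions based on $e$-values were given by Xu & Ramdas (2024) and Zhang et al. (2025), and e-LOND was improved by Xu, Fischer & Ramdas (2026). Kuang, Gang & Xia (2026) observed that $\mathbb I(y\ge1)\le y-(y-1)_+$ for $y\ge0$. Their SCORE framework uses this inequality to return the overshoot of a large $e$-value to the error budget. Their aim was to recover the power that robust methods lose, and they suggested that such accounting could also help offline.

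For means, much of that loss occurs before any multiple testing rule is applied. Without a bound on the tails there is no nontrivial test (Bahadur & Savage, 1956). With a bound, a nonnegative $e$-value must bet cautiously enough to survive the worst outlier that the bound permits. It must do so in every experiment, even if no such outlier is ever seen.

We remove this loss by taking the SCORE inequality to negative $y$. Each experiment bets on credit, and only a realized debt is charged to the error budget. The same credit line can therefore be lent to one experiment after another. This gives three results.

- **A finite-sample guarantee for signed $e$-values.** Refunding overshoots and charging overdrafts controls the expected maximum of the false discovery proportion, under conditional validity alone (Theorem 3.2).
- **Exact FDR control at the Gaussian sample size.** Online LOAN needs no knowledge of $m$, $s$, $\mu$ or $\sigma$. Under a second moment bound it reaches the Gaussian threshold whenever $B=o(\sigma\sqrt s)$ (Theorem 4.2). When $B\gg\sigma$, SCORE and marginal $p$-value methods need at least about $B^2/(2\sigma^2)$ times as many observations (Proposition 5.3).
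- **The exact optimal power.** We prove matching converses for all online and all offline procedures, including the constants (Theorem 5.1). This is our main result.

All proofs are in Appendix A.

## 2 Problem Formulation

Experiment $t$ produces observations $X_t=(X_{t,1},\dots,X_{t,n})$, after which we make a decision $\delta_t\in\{0,1\}$. Let $\mathcal F_{t-1}$ be the history of earlier observations and decisions, and let $\mathcal F_{t,i}=\sigma(\mathcal F_{t-1},X_{t,1},\dots,X_{t,i})$.

The analyst specifies $B>0$ and $\nu\in(1,\infty]$. Write $x_-=\max(-x,0)$. For every $t$ in the fixed null set $\mathcal H_0$ and every $i$, we assume
$$\mathbb E[X_{t,i}\mid\mathcal F_{t,i-1}]\le0,\qquad \mathbb E[(X_{t,i})_-^{\nu}\mid\mathcal F_{t,i-1}]\le B^\nu. \tag{1}$$
For $\nu=\infty$ the second condition means $X_{t,i}\ge-B$. Put $q=\nu/(\nu-1)$, with $q=1$ for $\nu=\infty$. Non-null experiments are unrestricted. As in Kuang et al. (2026), the stream may react to earlier decisions.

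With $R_t=\sum_{j\le t}\delta_j$, define
$$\mathrm{FDP}(t)=\frac{\sum_{j\le t,\,j\in\mathcal H_0}\delta_j}{R_t\vee1},\qquad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)].$$
Fix $\alpha\in(0,1)$. An online procedure is *valid* if $\mathrm{FDR}(t)\le\alpha$ for all $t$ and all streams satisfying (1). An offline procedure sees $m$ experiments before deciding, and is valid if $\mathrm{FDR}(m)\le\alpha$ for all such streams. Procedures may be randomized.

Validity will use nothing beyond (1). We measure power in the following model, in which $m\to\infty$ and $n,B,F_0,F_1$ may depend on $m$.

**Assumption 2.1.** Let $\pi=m^{-\beta}$ for a fixed $\beta\in(0,1)$, and let $s=m\pi$. The labels $\theta_t$ are i.i.d. $\mathrm{Ber}(\pi)$. Given the labels, the observations are independent with $X_{t,i}\sim F_{\theta_t}$. The law $F_0$ satisfies (1), and $F_1$ has mean $\mu>0$ and variance at most $\sigma^2$. Both laws satisfy $\int x^4dF\le C_0(\int x^2dF)^2<\infty$ for a fixed $C_0$. Finally,
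$$\log m=o(n^{1/3}),\qquad \log n=O(\log m),\qquad \mu/B\to0 .$$

The *Gaussian case* is $F_\theta=N(\theta\mu,\sigma^2)$ with $\sigma/B\to0$. For $\nu=\infty$ we clip the Gaussian noise at $\pm B$ and assume $\sigma\sqrt{\log m}/B\to0$.

The true positive proportion is $\mathrm{TPP}=\sum_{t\le m}\theta_t\delta_t/(1\vee\sum_{t\le m}\theta_t)$, and the average power is $\mathrm{AP}=\mathbb E[\mathrm{TPP}]$. Our results are stated in terms of
$$\Lambda=\log\frac ms,\qquad n_0=\frac{2\sigma^2\Lambda}{\mu^2},\qquad n_1=\Big(\frac B\mu\Big)^q,\qquad \kappa=\frac{n-n_0}{n_1}.$$
Here $n_0$ is the sample size needed when the noise is known to be Gaussian. The quantity $n_1$ is the order of the sample size needed for a single test of (1).

## 3 An Accounting Framework via Overshoot and Overdraft

A *signed $e$-value* is a real, conditionally integrable random variable $e_t$ with $\mathbb E[e_t\mid\mathcal F_{t-1}]\le1$ for $t\in\mathcal H_0$. Markov's inequality does not apply to it. The following lemma takes its place.

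**Lemma 3.1.** For real $y$, let $\phi=\min(y_+,1)$, $O=(y-1)_+$ and $U=y_-$. Then $\phi=y-O+U$, and for every $r\ge1$,
$$\Big(1-\frac\phi r\Big)\Big(1+\frac{U-O}{r}\Big)\ge1-\frac yr .$$

Choose a predictable level $\alpha_t\in(0,1)$ and take $y=\alpha_te_t$. This defines a rejection probability $\phi_t$, an **overshoot** $O_t$ and an **overdraft** $U_t$. We reject with probability $\phi_t$, using a fresh coin. With $r_t=R_{t-1}+1$, set
$$M_t=1+\frac{(\alpha_t-O_t+U_t)_+}{r_t-\alpha_t},\qquad \widehat{\mathrm{FDP}}(t)=1-\prod_{j\le t}M_j^{-1}.$$
When $U_t=0$, the numerator in $M_t$ is the SCORE-LORD cost.

**Theorem 3.2.** If the $e_t$ are signed $e$-values and $\widehat{\mathrm{FDP}}(t)\le\alpha$ almost surely for all $t$, then $\mathbb E[\sup_t\mathrm{FDP}(t)]\le\alpha$.

To keep the estimator below $\alpha$, the remaining wealth only has to cover the largest possible overdraft of the current experiment.

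**Proposition 3.3.** Let $\gamma_t\in(0,1/t)$. Define the wealth, level and credit limit by
$$w_t=1-(1-\alpha)\prod_{j<t}M_j,\qquad \alpha_t=r_t\gamma_tw_t,\qquad K_t=\frac{(1-\gamma_t)w_t}{1-w_t}.$$
If $U_t<r_tK_t$ for all $t$, then $0<w_t\le\alpha$ and $\widehat{\mathrm{FDP}}(t)\le\alpha$ for all $t$.

An experiment may thus put almost all of the wealth at risk. If it ends without debt, it costs only a fraction of about $\gamma_t$ of that wealth.

## 4 Applications: LOAN Algorithms

### 4.1 Betting on Credit

The routine $\mathrm{Bet}(g,K,r,\zeta)$ turns one experiment into a real number $Y$. Its inputs are an initial stake $g>0$, a credit limit $K>0$, a target $1/r\ge g$ and a fraction $\zeta\in(0,1)$. For a trial effect size $d>0$, define a truncation level and a maximal bet by
$$T(d)=\frac{B^q}{q\,d^{q-1}},\qquad H(d)=\frac{K}{T(d)+d/\nu}.$$

A *leg* with start $y$, rate $\lambda$, effect $d$ and ceiling $b$ begins at $S=y$. While $0<S<b$ and observations remain, it reads the next observation $X$ and updates
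$$S\leftarrow S+\min\{\lambda S,H(d)\}\,Z,\qquad Z=\min\Big\{\max\big(X,-T(d)\big)-\frac d\nu,\ \frac1\lambda\Big\}.$$
The routine has three steps.

1. **Pilot.** Let $\hat\mu$ and $\hat v$ be the mean and mean square of the first $k=\lfloor\zeta n\rfloor$ observations. If $k=0$ or $\hat\mu\le0$, return $Y=g$. Otherwise set $\hat\lambda=\min\{\hat\mu/\hat v,\ n^{-1/3}\hat v^{-1/2}\}$.
2. **First leg.** Use start $g$, rate $\hat\lambda$, effect $\zeta\hat\mu$ and ceiling $b_1=\min\{1/r,\ H(\zeta\hat\mu)/\hat\lambda\}$. Call the final value $A$.
3. **Second leg.** Use start $A_+/2$, rate $\zeta\hat\lambda$, effect $\hat\mu$ and ceiling $1/r$. Call the final value $A'$, and return $Y=A-A_+/2+A'$.

The first leg bets at a rate suited to the observed variance, which may be far too aggressive for the worst case in (1). On a signal it multiplies the stake by $m/s$ in about $n_0$ observations. The second leg then bets as much as the credit limit allows, and gains about $K/n_1$ per observation.

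**Proposition 4.1.** For any data, $-K<Y\le3/r$. If the inputs are predictable and the experiment satisfies (1), then $\mathbb E[Y\mid\mathcal F_{t-1},\text{pilot}]\le g$.

### 4.2 Online LOAN

Let $\ell_t=\log((t+2)n)$ and $\gamma_t=1/((t+2)\ell_t^2)$. Online LOAN uses the rule of Proposition 3.3 with
$$g_t=\gamma_tw_t,\qquad Y_t=\mathrm{Bet}(g_t,K_t,r_t,\ell_t^{-1/2}),\qquad e_t=Y_t/g_t .$$
It therefore rejects with probability $\min\{(r_tY_t)_+,1\}$. Its only inputs are $\alpha$, $B$ and $\nu$.

**Theorem 4.2.** Online LOAN satisfies $\mathbb E[\sup_t\mathrm{FDP}(t)]\le\alpha$ for every $n$ and every stream satisfying (1). Under Assumption 2.1, if $\liminf n/n_0>1$ and $(\log s)/(s\kappa)\to c<\infty$, then
$$\mathrm{TPP}\ge1-\frac{1-\alpha}{\alpha}\,c-o_P(1).$$

For $\nu=2$, the power thus tends to one as soon as $n\ge(1+\epsilon)n_0$ for a fixed $\epsilon>0$ and $B=o(\sigma\sqrt s)$.

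### 4.3 Offline LOAN

Offline, all discoveries can be withheld if a large overdraft occurs. Define
$$J(x)=\max_{0\le y\le1}y\,\mathrm e^{-y/x}=\begin{cases}x/\mathrm e,&x\le1,\\ \mathrm e^{-1/x},&x\ge1,\end{cases}$$
with $J(0)=0$ and $J(\infty)=1$.

Let $m\ge3$, fix $r\in[1,m]$, and put $g=1/(m\log m)$. Compute $Y_t=\mathrm{Bet}(g,1-g,r,(\log m)^{-1/2})$ for each $t$, and let
$$\mathcal R=\{t:Y_t\ge1/r\},\qquad \Pi=\prod_{t\le m}\big(1-g-(Y_t)_-\big).$$
If $\mathcal R$ is nonempty, reject all of $\mathcal R$ with probability
$$\min\Big\{1,\ \alpha\Pi\Big/J\Big(\frac1{|\mathcal R|\log(1+1/r)}\Big)\Big\}.$$
Otherwise reject nothing.

**Theorem 4.3.** Offline LOAN is valid. Under Assumption 2.1, if $\liminf n/n_0>1$, $1/(s\kappa)\to c'$ and $r/s\to\varrho\in(c',\infty)$, then $\liminf\mathrm{AP}\ge\min\{1,\alpha/J(\varrho)\}$.

### 4.4 Connection to Existing Work

For large-scale $t$-tests, Liu & Shao (2014) proved asymptotic FDR control under fourth moments and $\log m=o(n^{1/3})$. We use these conditions only for power. The $e$-values of Martinez-Taboada et al. (2026) are also asymptotic. Zou et al. (2020) and Ignatiadis & Roquain (2026) obtain finite-sample guarantees from symmetry or group invariance. Exact single tests under range or moment bounds appear in Agrawal et al. (2021), Wang & Ramdas (2023) and Waudby-Smith & Ramdas (2024). The Gaussian threshold $n_0$ is known (Arias-Castro & Chen, 2017; Chen & Arias-Castro, 2021; Abraham et al., 2024). We are not aware of earlier work showing that the tail term is divided by $s$, or identifying the optimal power under (1).

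Several ingredients come from elsewhere. The refund is that of Kuang et al. (2026), and randomized rejection follows Xu & Ramdas (2024). The validity proof for offline LOAN is an instance of e-closure (Xu et al., 2025). Wang, Koolen & Ramdas (2026) study borrowing in a single test by betting, whereas our gain comes from reusing one credit line across tests. Paying once for an unseen failure resembles the "+1" of Storey et al. (2004) and Barber & Candès (2015), and the credit principle in acceptance sampling (Klaassen, 2001). Our converses build on the rare-outlier construction of Bahadur & Savage (1956). The role of a global lottery in optimal FDR tradeoffs was shown by Nie & Wu (2023).

## 5 Exact Optimal Power

### 5.1 Matching Converses

Let $\mathrm{AP}^*_{\rm on}$ and $\mathrm{AP}^*_{\rm off}$ be the suprema of AP over valid online and offline procedures. These procedures may depend on $m,\pi,F_0$ and $F_1$. Rejecting everything with probability $\alpha$ is valid, so a limiting power of $\alpha$ is trivial.

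**Theorem 5.1.** Let Assumption 2.1 hold in the Gaussian case.

(a) If $\limsup n/n_0<1$, then $\mathrm{AP}^*_{\rm on}$ and $\mathrm{AP}^*_{\rm off}$ tend to $\alpha$.

(b) If $\liminf n/n_0>1$ and $\dfrac{n_1\log s}{s(n-n_0)}\to c\in[0,\infty]$, then
$$\mathrm{AP}^*_{\rm on}\to\Psi(\alpha,c)=\begin{cases}1-c(1-\alpha)/\alpha,& c\le\alpha/(2-\alpha),\\ \alpha(1+c)^2/(4c),&\alpha/(2-\alpha)\le c\le1,\\ \alpha,&c\ge1.\end{cases}$$

(c) If $\liminf n/n_0>1$ and $\dfrac{n_1}{s(n-n_0)}\to c'\in[0,\infty]$, then
$$\mathrm{AP}^*_{\rm off}\to\min\{1,\ \alpha/J(c')\}.$$

The same limits are attainable in every model satisfying Assumption 2.1.

On the first branch of $\Psi$, online LOAN is optimal as it stands. On the second, it is optimal to run it at level $2c/(1+c)$ with probability $\alpha(1+c)/(2c)$, and otherwise reject nothing.

**Corollary 5.2.** In the Gaussian case, let $\alpha\le1/\mathrm e$ and
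$$n^*=\frac{2\sigma^2\log(m/s)}{\mu^2}+\frac1{\mathrm e\,\alpha\,s}\Big(\frac B\mu\Big)^q .$$
If $\liminf n/n^*>1$, then $\mathrm{AP}^*_{\rm off}\to1$. If $\limsup n/n^*<1$, then $\limsup\mathrm{AP}^*_{\rm off}<1$. When $\liminf n/n_0>1$, we have $\mathrm{AP}^*_{\rm on}\to1$ if and only if $n\gg n_1(\log s)/s$.

The factor $\log s$ is the cost of irrevocable decisions. At any moment the stream may switch to nulls that imitate signals, and about $1/\kappa$ imitations pass before an outlier exposes them. A valid procedure must therefore let its number of discoveries grow at a limited exponential rate.

### 5.2 Comparison with Test-by-Test Methods

**Proposition 5.3.** In the Gaussian case there is $\Gamma=\exp\{(1+o(1))n/n_1\}$ with the following properties.

(a) Every level-$a$ test of (1) based on one experiment has power at most $\Gamma a$.

(b) Let $\limsup n/(n_1\Lambda)<1$. Run e-LOND, e-LORD, e-SAFFRON, or a SCORE or SCORE$^+$ version, with levels in $(0,1)$ and any nonnegative $e$-values valid under (1). Then the expected number of true discoveries tends to zero.

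(c) Let $\limsup n/(n_1\Lambda)<1$. Compute from each $X_t$ separately a $p$-value valid under (1). Apply any rule that controls the FDR for all independent $p$-values with superuniform nulls. Then $\limsup\mathrm{AP}\le\alpha$.

(d) Suppose a procedure controls the FDR whenever (1) holds within each null experiment, under arbitrary dependence between experiments. Then $\mathrm{AP}\le\Gamma\alpha$.

Hence LOAN can have power tending to one while $n\ll n_1$, when no single test is asymptotically better than a coin toss. Part (d) shows that conditioning on earlier experiments in (1) is essential for this. Part (c) does not cover schemes that screen on part of the sample and then estimate a null proportion. Theorem 5.1 applies to those as well.

## 6 Conclusion

Extending overshoot accounting below zero lets many hypotheses share the cost of a worst-case tail bound. For sparse signals, the cost per hypothesis is divided by the number of signals, with an extra logarithm online. No valid procedure does better.

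The validity results are finite-sample. The power results are first-order asymptotic, and we have not studied LOAN numerically. Dense signals and the window $n\sim n_0$ remain open. Our online converse uses streams that react to earlier decisions, so the optimal online power for independent experiments may be larger.

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

Agrawal, S., Juneja, S. and Koolen, W. M. (2021). Regret minimization in heavy-tailed bandits. *COLT*.

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* 11.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

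Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *JRSS B* 57.

Chen, S. and Arias-Castro, E. (2021). On the power of some sequential multiple testing procedures. *Ann. Inst. Statist. Math.* 73.

Foster, D. P. and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *JRSS B* 70.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance. arXiv:2609.26764.

Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.* 46.

Klaassen, C. A. J. (2001). Credit in acceptance sampling on attributes. *Technometrics* 43.

Kuang, Q., Gang, B. and Xia, Y. (2026). SCORE: A unified framework for overshoot refund in online FDR control. arXiv:2601.20386.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Ann. Statist.* 42.

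Martinez-Taboada, D., Chugg, B. and Ramdas, A. (2026). Bentkus-type asymptotic e-values. arXiv:2606.06332.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv preprint.

Ramdas, A., Zrnic, T., Wainwright, M. J. and Jordan, M. I. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates. *JRSS B* 66.

Wang, H., Koolen, W. M. and Ramdas, A. (2026). Testing by betting while borrowing and bargaining. arXiv:2407.11465.

Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* 163.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.

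Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.

Xu, Z. and Ramdas, A. (2022). Dynamic algorithms for online multiple testing. *MSML*.

Xu, Z. and Ramdas, A. (2024). Online multiple testing with e-values. *AISTATS*.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control. arXiv preprint.

Zhang, Y., Wei, Z., Ren, H. and Zou, C. (2025). e-GAI: e-value-based generalized α-investing for online false discovery rate control. *ICML*.

Zou, C., Ren, H., Guo, X. and Li, R. (2020). A new procedure for controlling false discovery rate in large-scale t-tests. arXiv:2002.12548.

## Appendix A. Proofs

Throughout, $\ell=\log m$, and "w.h.p." means with probability tending to one.

### A.1 Proof of Lemma 3.1

The identity follows by checking $y<0$, $0\le y\le1$ and $y>1$. Since $\phi U=0$, the product equals $1-y/r+\phi O/r^2$. ∎

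### A.2 Proof of Theorem 3.2

Let $P_t=\prod_{j\le t,\,j\in\mathcal H_0}(1-\delta_j/r_j)$. A false rejection at time $j$ multiplies $1-\mathrm{FDP}$ by $1-1/r_j$, and no other step decreases it. Since $P_t$ is nonincreasing, $\max_{u\le t}\mathrm{FDP}(u)\le1-P_t$.

We have $M_j\ge(r_j+U_j-O_j)/(r_j-\alpha_j)$, and $M_j$ does not depend on the $j$th coin. For $j\in\mathcal H_0$, Lemma 3.1 therefore gives
$$\mathbb E\Big[\Big(1-\frac{\delta_j}{r_j}\Big)M_j\,\Big|\,\mathcal F_{j-1}\Big]\ge\mathbb E\Big[\frac{r_j-\alpha_je_j}{r_j-\alpha_j}\,\Big|\,\mathcal F_{j-1}\Big]\ge1 .$$
Thus $P_t\prod_{j\le t,\,j\in\mathcal H_0}M_j$ is a submartingale starting at 1. Every $M_j$ is at least 1 and $\prod_{j\le t}M_j\le1/(1-\alpha)$, so this submartingale is at most $P_t/(1-\alpha)$. Hence $\mathbb EP_t\ge1-\alpha$. Let $t\to\infty$ and use monotone convergence. ∎

### A.3 Proof of Proposition 3.3

We have $w_1=\alpha$ and $1-w_{t+1}=(1-w_t)M_t$. If $0<w_t\le\alpha$, then $\alpha_t\in(0,1)$ because $r_t\le t$, and
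$$1\le M_t\le\frac{1+U_t/r_t}{1-\gamma_tw_t}<\frac{1+K_t}{1-\gamma_tw_t}=\frac1{1-w_t}. \tag{2}$$
So $0<w_{t+1}\le w_t$. Finally, $w_{t+1}\ge0$ is equivalent to $\widehat{\mathrm{FDP}}(t)\le\alpha$. ∎

### A.4 Proof of Proposition 4.1

A step of a leg starts from $S>0$, loses at most $K$, and at most doubles $S$. Hence $A,A'\in(-K,2/r]$. If $A\le0$ then $Y=A$, and otherwise $Y=A/2+A'$. This gives the range of $Y$.

For $\nu<\infty$, Young's inequality gives $x\le(d/\nu)(x/B)^\nu+T(d)$ for $x\ge0$. Therefore
$$\max(X,-T(d))=X+(X_--T(d))_+\le X+\frac d\nu\Big(\frac{X_-}B\Big)^\nu ,$$
and $Z$ has nonpositive conditional mean under (1). For $\nu=\infty$ we have $T(d)=B$, so $Z\le X$ under (1). Given the past and the pilot, $Y-g$ is a sum of the bounded variables $Z$ multiplied by bounded, nonnegative, predictable bets. Its conditional mean is therefore nonpositive. ∎

### A.5 Two Lemmas on the Betting Routine

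Both lemmas use Assumption 2.1 and hold uniformly over the inputs described. The first bounds the overdraft by a small multiple of the stake and the gain.

**Lemma A.1.** Let the data be i.i.d. from $F_0$ or $F_1$, with second moment $v$, and let $\zeta\gtrsim\ell^{-1/2}$. The event $G=\{\hat v\ge v/2\}$ has probability $1-o(1/m)$. There is a constant $C$ such that, for large $m$,
$$\mathbb E[Y_-;G]\le Cn^{-1/3}\big(g+\mathbb E[Y_+;G]\big).$$

*Proof.* The case $v=0$ is trivial. Otherwise, Chernoff's bound with $\mathrm e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb P(G^c)\le\mathrm e^{-k/(8C_0)}=o(1/m)$.

Condition on a pilot in $G$. If $\hat\mu\le0$ then $Y_-=0$, so assume $\hat\mu>0$. In both legs, $\lambda\le n^{-1/3}\hat v^{-1/2}$ and $d\le\hat\mu\le\hat v^{1/2}$. Thus $\lambda d/\nu\le1/2$ for large $m$, and
$$(1+\lambda Z)_-\le(\lambda|X|-\tfrac12)_+\le8\lambda^4X^4 .$$
It follows that $n\,\mathbb E(1+\lambda Z)_-\le\varepsilon_n:=32C_0n^{-1/3}$.

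Consider a leg with values $S_0=y,S_1,\dots,S_{\rm end}$, held constant after it stops. For the second leg, condition also on the first. An active step satisfies $(S_i)_-\le S_{i-1}(1+\lambda Z_i)_-$, and the leg stops once it is nonpositive. Hence
$$\mathbb E(S_{\rm end})_-\le\varepsilon_n\max_i\mathbb E(S_i)_+ .$$
The $Z_i$ within a leg are i.i.d. If $\mathbb EZ\ge0$, the leg is a submartingale and $\mathbb E(S_i)_+\le\mathbb E(S_{\rm end})_+$. Otherwise it is a supermartingale and $\mathbb E(S_i)_+\le y+\mathbb E(S_{\rm end})_-$. In either case, for large $m$,
$$\mathbb E(S_{\rm end})_-\le2\varepsilon_n\big(y+\mathbb E(S_{\rm end})_+\big).$$

Let $D=\mathbb EA_-+\mathbb EA'_-$. Since $A_+/2+A'_+\le Y_++A'_-$, adding the bounds for the two legs gives
$$D\le2\varepsilon_n\big(g+\tfrac32\mathbb EA_++\mathbb EA'_+\big)\le2\varepsilon_n\big(g+3\mathbb EY_++3D\big).$$
Once $\varepsilon_n\le1/12$, we get $\mathbb EY_-\le D\le12\varepsilon_n(g+\mathbb EY_+)$. Integrate over the pilot. ∎

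**Lemma A.2.** Let the data be i.i.d. from $F_1$, and let $\liminf n/n_0>1$. Suppose that $\zeta\asymp\ell^{-1/2}$, $K=O(1)$ and
$$\pi\min\{1/r,\kappa\}\le g\,\ell^6. \tag{3}$$
Then for each fixed $\epsilon>0$, w.h.p. $Y\ge\min\{1/r,\ (1-\epsilon)K\kappa\}$.

*Proof.* It suffices to treat an arbitrary sequence of such inputs.

**Step 1: Logarithmic growth.** Since $k\to\infty$ and $k\mu^2/\sigma^2\gtrsim\zeta\Lambda\to\infty$, Chebyshev's inequality gives $\hat\mu/\mu\to1$ and $\hat v/v\to1$ in probability. Hence $\hat\lambda/\lambda_*\to1$, where $\lambda_*=\min\{\mu/v,\ n^{-1/3}v^{-1/2}\}$. Using $v\le\mu^2+\sigma^2$, we have
$$\lambda_*v\le\mu,\qquad \lambda_*\mu\ge\min\{\mu^2/v,\ n^{-2/3}\}\ge(1-o(1))\min\{2\Lambda/n_0,\ n^{-2/3}\}. \tag{4}$$
In particular $n\lambda_*\mu\ge\Lambda$ for large $m$.

Since $n\,\mathbb E(\lambda_*X)^4\to0$, in both legs $\max_i\lambda|X_i-d/\nu|=o_P(1)$. So w.h.p. every $i$ has $Z_i\ge X_i-d/\nu$ and $\lambda Z_i>-1$.

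Take $j\asymp n$ consecutive observations from the start of a leg, with $j$ known at that time. Their mean is $\mu+o_P(\mu)$, and the mean of $(X_i-d/\nu)^2$ is at most $v+o_P(v)$. Expanding the logarithm gives
$$\sum_{i=1}^j\log(1+\lambda Z_i)\ge j\lambda\Big\{\mu-\frac d\nu-\frac{\lambda v}2-o_P(\mu)\Big\}. \tag{5}$$

**Step 2: The first leg.** Fix a small $\eta>0$, and take $j=\lceil n_0+\eta n\rceil$. Here $d=o_P(\mu)$, so by (4) the sum in (5) is at least $(1+\eta-o_P(1))\Lambda$.

Because $\kappa\asymp n(\mu/B)^q$, we also have
$$H(\zeta\hat\mu)/\hat\lambda=O_P\big(\kappa/(n\lambda_*\mu)\big)=o_P(\kappa).$$
By (3), w.h.p. $\log(b_1/g)\le\Lambda+6\log\ell$. Below its ceiling, this leg multiplies $S$ by $1+\hat\lambda Z_i$ at each step. So w.h.p. it ends with $A\ge b_1$ and leaves $j_2\ge n-n_0-2\eta n$ observations. For small $\eta$, $j_2\asymp n$.

**Step 3: The second leg.** Let $\Phi(y)=\log y$ for $y\le1$ and $\Phi(y)=y-1$ for $y\ge1$. This function is concave, and $\log y\le\Phi(y)\le y$. For $y>0$ and $z>-1$,
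$$\Phi\big(y+\min(y,1)z\big)\ge\Phi(y)+\log(1+z). \tag{6}$$
For $y\le1$, this follows from $\Phi\ge\log$. For $y>1$ and $z\ge0$, the increment of $\Phi$ equals $z$. For $y>1$ and $z<0$, concavity makes the increment at least $\Phi(1+z)-\Phi(1)$.

Put $\bar y=\min\{1/r,\ H(\hat\mu)/(\zeta\hat\lambda)\}$. While the leg is active, its bet is $\zeta\hat\lambda\min(S,\bar y)$. Since $H(\zeta d)\ge\zeta^{q-1}H(d)$, it starts from at least $\zeta^q\bar y/2$.

If the leg reaches $1/r$, then $Y\ge1/r$ and we are done. Otherwise it uses all $j_2$ observations. Applying (6) to $S/\bar y$, and then (5), gives
$$\frac{A'}{\bar y}\ge\log\frac{\zeta^q}2+(1-o_P(1))\frac{j_2\zeta\hat\lambda\mu}{q}.$$
The last term is at least of order $\sqrt\ell$, so it absorbs the logarithm. In particular $\bar y<A'<1/r$, which forces $\bar y=H(\hat\mu)/(\zeta\hat\lambda)$. Since $\mu/B\to0$,
$$Y\ge A'\ge(1-o_P(1))\frac{j_2H(\hat\mu)\mu}q=(1-o_P(1))\frac{Kj_2}{n_1}.$$
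Choose $\eta$ small in terms of $\epsilon$ and $\liminf n/n_0$. ∎

### A.6 Proof of Theorem 4.2

Validity follows from Theorem 3.2 and Propositions 3.3 and 4.1. For power, put $a=\alpha/(1-\alpha)$.

**Part 1: Almost no wealth is spent.** We have $\sum_tg_t\le\sum_t\gamma_t\le1/\log(2n)\to0$. Also $(Y_t)_+\le3\phi_t/r_t$, and
$$\mathbb E\sum_{t\le m}\phi_t/r_t=\mathbb E\sum_{t\le m}\delta_t/r_t\le1+\ell .$$
Since $\ell=o(n^{1/3})$, Lemma A.1 gives $\sum_{t\le m}(Y_t)_-=o_P(1)$. By (2), $\log M_t\le(Y_t)_-+2g_t$. Hence $w_t\to\alpha$ and $K_t\to a$ in probability, uniformly over $t\le m$.

**Part 2: Comparison with a birth chain.** Fix $\epsilon\in(0,1)$ and let $t_0=\lceil1/\pi\rceil$. Call a time $t\in(t_0,m]$ *favorable* if
$$w_t\ge\alpha/2,\qquad K_t\ge(1-\epsilon/3)a,\qquad \pi t\le\ell^3\max\{r_t,1/\kappa\}.$$
This property is predictable. It implies (3) for large $m$, because $g_t\gtrsim1/(t\ell^2)$. By Lemma A.2, the conditional probability of a true discovery at a favorable time is at least $\psi(r_t)$, where
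$$\psi(j)=(1-\epsilon)\pi\min\{1,a\kappa j\}.$$

Let $N_{t_0}=0$, and let $N$ increase by one at time $t$ with probability $\psi(N_{t-1}+1)$. Using one common uniform variable per step, couple $N$ with the procedure as follows: at a favorable time with $r_t\ge N_{t-1}+1$, a jump of $N$ implies a true discovery.

Let $\tau_j$ be the time of the $j$th jump. The waiting times are independent geometric variables with means $1/\psi(i)$, and
$$\sum_{i\le j}\frac1{\psi(i)}\le\frac{j+(1+\log j)/(a\kappa)}{(1-\epsilon)\pi}. \tag{7}$$
By a union bound, w.h.p. each of the first $m$ waiting times is at most $3\ell$ times its mean. In that case $\pi\tau_j\le\ell^3\max\{j,1/\kappa\}$ for all $j\le m$.

Work on this event and on the event from Part 1. We show by induction that the number of true discoveries by time $t$ is at least $N_t$. If this holds at $t-1$, then $r_t\ge N_{t-1}+1$. Since $t\le\tau_{N_{t-1}+1}$, the time $t$ is favorable, and the coupling completes the step.

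Now let $j=\lceil xs\rceil$ with $0<x<1-\epsilon-c/a$. By (7), $\limsup\mathbb E\tau_j/m<1$. Moreover,
$$\operatorname{Var}(\tau_j)/m^2=O\big(1/s+1/(s\kappa)^2\big)\to0 .$$
So w.h.p. $N_m\ge xs$. Since $\sum_t\theta_t/s\to1$ in probability and $\epsilon$ is arbitrary, the claim follows. ∎

### A.7 Proof of Theorem 4.3

**Part 1: Validity.** By Proposition 4.1, $E=\prod_{t\le m,\,t\in\mathcal H_0}(1+Y_t-g)$ is nonnegative with mean at most 1. Each factor is at least $1-g-(Y_t)_-$. For $t\in\mathcal R$, the factor is at least $(1+1/r)(1-g)$. With $x=|\mathcal R\cap\mathcal H_0|/|\mathcal R|$, we get $E\ge\Pi\,(1+1/r)^{x|\mathcal R|}$. Hence
$$x\le\frac E\Pi\,x(1+1/r)^{-x|\mathcal R|}\le\frac E\Pi\,J\Big(\frac1{|\mathcal R|\log(1+1/r)}\Big).$$
Multiplying by the probability of rejecting $\mathcal R$ gives $\mathrm{FDR}\le\alpha\,\mathbb EE\le\alpha$.

**Part 2: Power.** For a null, Proposition 4.1 gives $\mathbb E[Y_+;G]\le g+\mathbb E[Y_-;G]$. Lemma A.1 then gives $\mathbb E[Y_-;G]=O(n^{-1/3}g)$. For a signal, it gives $O(n^{-1/3}/r)$. Summing over experiments shows that $\Pi\to1$ in probability.

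Condition (3) holds, and $\liminf r\kappa>1$. By Lemma A.2, $\mathcal R$ contains a fraction $1-o_P(1)$ of the signals. The argument of $J$ is therefore at most $\varrho+o_P(1)$. Since $J$ is continuous and increasing, the claim follows. ∎

### A.8 Proof of Theorem 5.1

**Part 1: Attainability.** Power $\alpha$ is trivially attainable. The first branch of $\Psi$ follows from Theorem 4.2. For the second branch with $c<1$, online LOAN at level $2c/(1+c)$ has power at least $(1+c)/2-o(1)$. Running it with probability $\alpha(1+c)/(2c)$ is valid and gives the stated value. For (c), let $\varrho\downarrow c'$ in Theorem 4.3.

The remaining parts prove the converses. For $\nu=\infty$ we carry out the constructions with unclipped noise. Clipping every noise variable then produces streams satisfying (1), and changes the data with probability $o(1)$. A valid procedure thus has FDR at most $\alpha+o(1)$ on these constructions, which is all we use.

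Within one experiment, let $\mathrm{LR}_i$ be the likelihood ratio of $F_1$ to $F_0$ after $i$ observations. The posterior probability of a signal is
$$\rho(i)=\frac{\pi\,\mathrm{LR}_i}{1-\pi+\pi\,\mathrm{LR}_i}.$$
Under $F_1$, $\log\mathrm{LR}_i$ is a Gaussian random walk with drift $\Lambda/n_0$ and step variance $2\Lambda/n_0$.

**Part 2: Converse for (a).** Here $\rho(n)\to0$ in probability under $F_1$. Fix $\eta>0$ and let $\mathcal E=\{R_m\ge\eta s\}$. Conditioning on the data and decisions gives
$$\mathbb E[1-\mathrm{FDP}(m);\mathcal E]\le\eta+\frac{m\,\mathbb E[\rho(n);\rho(n)>\eta]}{\eta s}=\eta+\frac{\mathbb P_{F_1}(\rho(n)>\eta)}\eta=\eta+o(1).$$
Thus $\mathbb P(\mathcal E)\le\alpha+\eta+o(1)$, and $\mathrm{AP}\le\alpha+2\eta+o(1)$.

**Part 3: Nulls that imitate the stream.** Passing to subsequences, assume that $n/n_0$ converges in $(1,\infty]$.

For $\nu<\infty$, let $B_1^\nu=B^\nu-\int x_-^\nu\,dF_0$. For $\nu=\infty$, let $B_1=B$. Set
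$$h=(\mu/B_1)^q\sim1/n_1,\qquad Q=(1-h)F_1+h\cdot(\text{point mass at }-\mu/h).$$
The law $Q$ has nonpositive mean. For $\nu<\infty$, its atom contributes $h(\mu/h)^\nu=B_1^\nu$ to the moment in (1). For $\nu=\infty$, the atom is at $-B$. So $Q$ satisfies (1).

If $n/n_0\to\infty$, put $\tau=0$. Otherwise put $\tau=\min\{i:\rho(i)\ge1/\Lambda\}\wedge n$. Given $(\theta,X)$, draw two conditionally independent objects.

- The label $\theta^*$ is Bernoulli with parameter $\rho:=\rho(\tau)$. Marginally, it is $\mathrm{Ber}(\pi)$.
- The sample $\tilde X$ equals $X$ if $\theta=0$. If $\theta=1$, each observation after $\tau$ is independently replaced by $-\mu/h$ with probability $h$.

Then $\tilde X=X$ with conditional probability $\mathrm e^{-\chi}$, where $\chi=-\theta(n-\tau)\log(1-h)$.

*Given $\theta^*=0$, the sample $\tilde X$ satisfies (1).* Indeed, $(\theta^*,X_1,\dots,X_\tau)$ has the same law as $(\theta,X_1,\dots,X_\tau)$. So the observations up to $\tau$ are generated from $F_0$. Given these observations and both labels, the later coordinates of $\tilde X$ are i.i.d. from $F_0$ or i.i.d. from $Q$. Every one-step conditional law is therefore a mixture of $F_0$ and $Q$.

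Apply this construction independently to each experiment. We claim that
$$\max_{t\le m}\rho_t=o_P(1),\qquad 0\le\chi_t\le C\kappa,\qquad \mathbb E\chi_t\le(1+o(1))\pi\kappa. \tag{8}$$
The middle bound holds because $nh\asymp\kappa$. The other two are immediate when $\tau=0$.

Otherwise $\mu/\sigma=O(\sqrt{\ell/n})$, so w.h.p. all $mn$ increments of the log likelihood ratios are at most 1. On that event $\max_t\rho_t\le\mathrm e/\Lambda$. For fixed $\eta>0$, Kolmogorov's inequality gives, under $F_1$,
$$\max_{i\le(1-\eta)n_0}\log\mathrm{LR}_i\le(1-\eta)\Lambda+O_P(\sqrt\Lambda).$$
Stopping before $n$ requires $\log\mathrm{LR}_i\ge\Lambda-\log\Lambda-o(1)$. Hence $\mathbb E_{F_1}(n-\tau)\le n-n_0+o(n)$, which completes the proof of (8).

**Part 4: Converse for (c).** Assume $c'>0$ and fix $x\in(0,1]$. Draw independent marks $\omega_t\sim\mathrm{Ber}(x)$. Declare $t$ null if $\omega_t=1$ and $\theta_t^*=0$. Give the procedure $\tilde X_t$ for these indices and $X_t$ for the others. Conditionally on the declared null set, the experiments are independent and the nulls satisfy (1).

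Given the original data and all labels and marks, nothing is altered with probability at least $\exp(-\sum_t\omega_t\chi_t)$. By (8) and Chebyshev's inequality, this is at least $\mathrm e^{-x/c'}-o_P(1)$. If nothing is altered, the procedure makes its original rejections.

Given the original data and decisions, each rejected index is declared null with probability $x(1-\rho_t)$. Therefore
$$\alpha+o(1)\ge x\,\mathrm e^{-x/c'}\,\mathbb P(R_m\ge1)\ge x\,\mathrm e^{-x/c'}\,\mathrm{AP}.$$
Maximize over $x$.

**Part 5: Converse for (b).** Assume $c>0$. Let $t_N$ be the time of the $N$th rejection on the original stream. Build a second stream, on which the procedure uses the same random seed:

- For $t\le t_N$, use the data $X_t$ and declare the label $\theta_t$.
- For $t>t_N$, use the data $\tilde X_t$ and declare the label $\theta_t^*$.

The event $\{t>t_N\}$ is known before experiment $t$. So each declared label is $\mathrm{Ber}(\pi)$, independently of the past and the seed. Given the whole label sequence and the past, the law of an experiment depends only on its own label and on whether $N$ rejections have occurred. Conditionally on the labels, we thus have a fixed null set and a stream satisfying (1).

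Let $\tilde R$ be the number of rejections on the second stream by time $m$. Condition on the seed and all $(\theta_t,X_t,\tilde X_t)$. A rejection at $t>t_N$ is then false with probability $1-\rho_t$. By (8), uniformly in $N$,
$$\mathbb E(1-N/\tilde R)_+\le\alpha+o(1). \tag{9}$$

We average (9) over the scale of $N$. Define
$$t(y)=t_{\lceil\mathrm e^y\rceil},\qquad \Xi(y)=\sum_{t\le t(y)}\chi_t,\qquad L=\log\frac s{\log s},\qquad \mathcal E=\{t(L)\le m\}.$$
For $N=\lceil\mathrm e^y\rceil$,
$$(1-N/\tilde R)_++\mathrm e^{-y}\ge(1-\mathrm e^y/\tilde R)_+=\int_0^\infty\mathrm e^{-u}\,\mathbb I(\tilde R\ge\mathrm e^{y+u})\,du .$$

Let $0\le y\le L-\sqrt L$ and $0\le u\le\sqrt L$. On $\mathcal E$, we have $\tilde R\ge\mathrm e^{y+u}$ whenever $\tilde X_t=X_t$ for all $t(y)<t\le t(y+u)$. So (9) gives
$$\alpha+o(1)+\mathrm e^{-y}\ge\mathbb E\Big[\mathbb I_{\mathcal E}\int_0^{\sqrt L}\mathrm e^{-u-\{\Xi(y+u)-\Xi(y)\}}du\Big].$$
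Since $\Xi$ is nonnegative and nondecreasing,
$$\int_0^{L-\sqrt L}\{\Xi(y+u)-\Xi(y)\}\,dy\le u\,\Xi(L).$$
Averaging over $y$, applying Jensen's inequality and integrating in $u$ yields
$$\alpha+o(1)\ge\mathbb E\Big[\frac{\mathbb I_{\mathcal E}}{1+\Xi(L)/(L-\sqrt L)}\Big]. \tag{10}$$

Let $\Delta=1-t(L)/m$ on $\mathcal E$, and $\Delta=0$ otherwise. Only $o(s)$ rejections occur by time $t(L)\wedge m$, and $s(\Delta+o_P(1))$ signals arrive afterwards. Thus $\mathrm{AP}\le\mathbb E\Delta+o(1)$.

By (8) and Kolmogorov's inequality, $\sum_{j\le t}\chi_j\le s\kappa\,(t/m+o_P(1))$ uniformly in $t\le m$. Since $s\kappa/(L-\sqrt L)\to1/c$, inequality (10) implies
$$\mathbb E\xi\le\alpha+o(1),\qquad\text{where}\quad\xi=\frac{\mathbb I_{\mathcal E}}{1+(1-\Delta)/c}.$$

If $c\ge1$, then $\Delta\le\xi$ and we are done. If $c<1$, then $\Delta=1+c-c/\xi$ on $\mathcal E$. The function $a\mapsto\Psi(a,c)$ equals $1+c-c/a$ for $a\ge2c/(1+c)$. Below that point it is the tangent to this curve through the origin. It is therefore concave and increasing, and $\Delta\le\Psi(\xi,c)$. Jensen's inequality gives $\mathbb E\Delta\le\Psi(\alpha,c)+o(1)$. ∎

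### A.9 Proof of Corollary 5.2

Apply Theorem 5.1 along subsequences on which all the ratios converge. The offline limit is 1 exactly when $c'\le\mathrm e\alpha$, and the online limit is 1 exactly when $c=0$.

One case remains, namely $n/n_0\to1$ with $\lim n/n^*<1$. A procedure may ignore observations, so $\mathrm{AP}^*_{\rm off}$ is nondecreasing in $n$. Enlarging $n$ by a small constant factor reduces this case to Theorem 5.1(c). ∎

### A.10 Proof of Proposition 5.3

Take $Q$ from Part 3 of A.8, built from the clipped $F_1$ if $\nu=\infty$. Let $\Gamma=(1-h)^{-n}$. Then $F_1^{\otimes n}\le\Gamma Q^{\otimes n}$, which proves (a). In (b) and (c), $\epsilon:=\pi\Gamma\to0$.

**(b)** Let $C_t$ be the costs of these procedures, as defined by Kuang et al. (2026). Their budget constraints give $\sum_{t\le m}C_t\le\alpha(R_m+1)$. For nulls, the costs satisfy $\mathbb E[\delta_t\mid\mathcal F_{t-1}]\le\mathbb E[C_t\mid\mathcal F_{t-1}]$.

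Checking $\delta_t=0$ and $\delta_t=1$ separately shows that
$$C_t+\delta_t\ge\alpha_t(1-\lambda_te_t)/(1-\lambda_t).$$
Here $\lambda_t$ is the SAFFRON parameter, and $\lambda_t=0$ for the LOND and LORD types. For a null, the right side has conditional mean at least $\alpha_t$.

Let $D$ be the expected number of true discoveries. These facts and (a) give
$$(1-\alpha)\mathbb ER_m\le D+\alpha,\qquad(1-\pi)\,\mathbb E\sum_{t\le m}\alpha_t\le1+2\,\mathbb ER_m,\qquad D\le\epsilon\,\mathbb E\sum_{t\le m}\alpha_t .$$
Hence $D=O(\epsilon)(D+1)$, so $D\to0$.

**(c)** The marginal law $F$ of a $p$-value satisfies $F[0,u]\le(1+\epsilon)u$ and $F(u,1]\ge(1-\epsilon)(1-u)$. Split $F$ into its lower and upper halves $F^{\rm lo}$ and $F^{\rm hi}$, each of mass $1/2$. Put $F'=(1-2\epsilon)F^{\rm lo}+F^{\rm hi}$, which has mass $1-\epsilon$.

If $F[0,u]\le1/2$, then $F'[0,u]\le(1-2\epsilon)(1+\epsilon)u\le(1-\epsilon)u$. Otherwise $F'(u,1]=F(u,1]\ge(1-\epsilon)(1-u)$. So $F'/(1-\epsilon)$ is superuniform.

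Declare each index null independently with probability $(dF'/dF)(p_t)\ge1-2\epsilon$. Given these labels, the $p$-values are independent with superuniform nulls. Hence $(1-2\epsilon)\,\mathbb P(R_m\ge1)\le\alpha$.

**(d)** Write $Q^{\otimes n}=\Gamma^{-1}F_1^{\otimes n}+(1-\Gamma^{-1})Q'$ for a probability measure $Q'$. Draw every experiment with $\theta_t=1$ from this mixture, using one common coin to select the component. All experiments are then null. With probability $1/\Gamma$ the coin selects the first component, and the data have their original law. Hence $\mathbb P(R_m\ge1)\le\Gamma\alpha$. ∎
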